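# An Iterated-Logarithm Hierarchy of Rational Inattention When Noisy Tests Are Cheap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent buys noisy tests of the variables of a Boolean formula, at price $c$ each, and then guesses the formula's value. This is the priced variant of Soloviev and Halpern's information-acquisition game. For every fixed formula in $n$ variables, every prior, and all tests that are neither useless nor perfect, we determine the optimal expected loss, measured in tests, up to an additive constant as $c\to0$. It is a linear combination of the first $n$ iterated logarithms of $1/c$. Linear programs give the coefficients, and a simple strategy attains the bound. For almost every choice of accuracies, we also determine up to a constant how often every optimal strategy tests each variable, in expectation under each truth assignment. That number is either bounded or asymptotic to a multiple of one of these logarithms, and all $n$ levels can occur together. Finally, we refute the conjecture that only XORs and their negations escape weak rational inattention, when "positive probability" is read as probability that does not vanish.

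## 1 Introduction

An agent who pays for evidence should examine some things closely and others barely at all. Soloviev and Halpern [17] studied this kind of *rational inattention* [16] in a game where the agent must evaluate a Boolean formula using noisy tests of its variables. They showed that an optimal strategy may give a relevant variable only $o(k)$ of its $k$ tests. That leaves open how much attention such a variable deserves, and why. Consider two examples.

- A physician makes a diagnosis if at least two of three criteria are met. Her tests so far suggest that the first two are met and the third is not. She can confirm the diagnosis without the third criterion. Should she test it again?
- An auditor approves a claim if it meets a first condition, or else if it is not barred by a second rule. The second rule has the same form and refers to a third, and so on. The claim appears to meet the first condition. How far down the list should he look?

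Suppose that the physician's tests are equally accurate and that she performs $k$ in all. We show that she should spend on the order of $\log k$ of them on the third criterion. If that criterion is in fact met, there is a cheaper way to confirm the diagnosis, which saves a constant fraction of her tests. It pays to look for this shortcut until its probability has dropped to about $1/k$.

Ruling out a shortcut is itself an information-acquisition problem, with a cost of order $\log k$. It may have a shortcut of its own, which is worth $\log\log k$ tests to look for. With suitable accuracies, the auditor tests his conditions on the order of
$$k,\quad \log k,\quad \log\log k,\quad \log\log\log k,\quad\ldots$$
times.

Our main result is that this recursion accounts for the whole cost of information acquisition, up to a bounded number of tests. It holds for every formula and prior, with no nondegeneracy assumption. Earlier work identifies the leading term in general, and finer asymptotics under additional conditions (see Section 3). We give all the unbounded terms, and a strategy that attains them. We also show that every strategy within a constant of optimal must divide its attention as the recursion prescribes. The prescription is unique for almost all accuracy vectors, and is a polytope otherwise.

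These results concern the variant of the game, suggested in a footnote of [17], in which tests have a small price. They also hold when the number of tests is bounded on average. We do not claim them for a hard bound, under which an agent who is already certain enough can spend leftover tests arbitrarily. Throughout, the formula is fixed and the price tends to zero. Our constants can be exponential in $n$, and the deeper levels become visible only at extremely small prices.

**Organisation.** Section 2 defines the game, and Section 3 determines its value. Section 4 describes the attention of optimal strategies and shows that the hierarchy can have full depth. Section 5 gives a counterexample to the XOR conjecture of [17], for priced tests and for a hard bound. The longer proofs are in Appendices A–D.

## 2 Information-acquisition games with priced tests

A *priced game* is given by

- a Boolean formula $\varphi$ over $v_1,\dots,v_n$;
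- a prior $D$ on truth assignments, with support $H$;
- accuracies $\alpha_1,\dots,\alpha_n$, with $0<\alpha_i<1/2$;
- payoffs $g>0>b$;
- a price $c>0$.

Nature draws a hidden assignment $A$ from $D$. A test of $v_i$ returns $A(v_i)$ with probability $1/2+\alpha_i$ and its negation otherwise, independently of earlier tests. The agent chooses tests adaptively, possibly at random, and pays $c$ for each. When he stops, he receives $g$ for a correct guess of $\varphi(A)$, $b$ for a wrong guess, and $0$ if he declines to guess.

The prior need not be a product distribution. As in [17], it is *open-minded* if $H$ contains every assignment, and accuracies are *uniform* if they are all equal. Since $H$ is arbitrary, the model covers any finite set of hypotheses probed by yes/no tests with this kind of noise.

Let $N_i$ be the number of tests of $v_i$, and let $N=\sum_iN_i$. The *shortfall* is $g$ minus the payoff received on stopping. We write $\mathbb E_A$ and $\Pr_A$ for expectation and probability given $A$.

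**Definition 2.1.** The *loss* of a strategy $\sigma$ at $A$ is $\ell_A(\sigma)=\mathbb E_A[N+\text{shortfall}/c]$. It is infinite if $\sigma$ has positive probability of never stopping. Let $\ell(\sigma)=\sum_AD(A)\ell_A(\sigma)$ and $\ell^*=\inf_\sigma\ell(\sigma)$. A strategy is *$\Delta$-optimal* if $\ell(\sigma)\le\ell^*+\Delta$, and *optimal* if this holds with $\Delta=0$. ▢

The expected net payoff is $g-c\,\ell(\sigma)$, so loss simply measures performance in units of tests. Set
$$\theta_i=\log\frac{1/2+\alpha_i}{1/2-\alpha_i},\qquad w_i=\frac1{2\alpha_i\theta_i},\qquad W=\sum_iw_i .$$
A test of $v_i$ moves the log-likelihood ratio for $v_i$ by $\pm\theta_i$, and moves it towards the truth by $1/w_i$ on average. Thus $w_i$ is the number of tests needed per unit of evidence. With uniform accuracies we write $\theta$ and $w$ for the common values. Our scales are
$$\lambda_1=\log(1/c),\qquad\lambda_{j+1}=\log\lambda_j,\qquad\lambda_\infty=0 .$$

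Let $A\triangle B$ be the set of indices at which assignments $A$ and $B$ differ. For a vector $y$, let $y(S)=\sum_{i\in S}y_i$. The letter $C$ denotes a constant that may change from line to line. It may depend on $\varphi,D,\vec\alpha,g,b$, but not on $c$ or the strategy. The same is true of "sufficiently small".

## 3 Determining optimal strategies

Suppose that the evidence points to $A$. The agent must rule out an alternative $B$ to a degree that depends on what overlooking it would cost. If $\varphi(B)\ne\varphi(A)$, the cost is of order $1/c$ tests, which calls for $\lambda_1$ units of evidence. If $B$ gives the same answer but can be confirmed with about $\lambda_j$ fewer tests, it calls for $\log\lambda_j=\lambda_{j+1}$ units. The following definitions resolve the circularity in this description.

**Definition 3.1.** A *packing* at $A\in H$ assigns weights $\mu(B)\ge0$ to the assignments $B\in H\setminus\{A\}$ so that
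$$\sum_{B:\,i\in A\triangle B}\mu(B)\le w_i\qquad\text{for every }i.$$
We call $w_i$ the *capacity* of $i$. ▢

**Definition 3.2.** For distinct $A,B\in H$, say that $B$ has *rank* 1 at $A$ if $\varphi(B)\ne\varphi(A)$. For $j=1,2,\dots$ in turn, and for all $A\in H$ at once:

- Let $a_j(A)$ be the largest total weight on rank $j$, among packings at $A$ that put total weight $a_h(A)$ on rank $h$ for every $h<j$.
- Say that $B$ has rank $j+1$ at $A$ if $\varphi(B)=\varphi(A)$, $a_h(B)=a_h(A)$ for all $h<j$, and $a_j(B)<a_j(A)$.

An assignment that never receives a rank has rank $\infty$. Write $\rho(A,B)$ for the rank of $B$ at $A$, and put
$$t(A)=\sum_ja_j(A)\lambda_j,\qquad\bar a_j=\sum_AD(A)a_j(A),\qquad\bar t=\sum_j\bar a_j\lambda_j.\qquad ▢$$

**Definition 3.3.** A *plan* for $A$ is an optimal solution of the linear program
$$\text{minimise }\sum_iw_iy_i\quad\text{subject to}\quad y\ge0,\quad y(A\triangle B)\ge\lambda_{\rho(A,B)}\ \text{ for all }B\text{ of finite rank at }A.$$
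Let $Y_A$ be the set of plans for $A$. ▢

The coordinate $y_i$ is the amount of evidence to be collected about $v_i$. With uniform accuracies, $a_1(A)/w$ is the fractional block sensitivity of $\varphi$ (restricted to $H$) at $A$ [1, 6, 18]. The rank-1 constraints alone give a rescaling of the conflict LP of [17].

Call the accuracy vector *generic* if $(w_1,\dots,w_n)$ is not in the span of fewer than $n$ vectors from $\{0,1\}^n$. Almost every accuracy vector is generic.

**Lemma 3.4.** *There is an $\eta\in(0,1]$ such that the following hold for sufficiently small $c$ and all $A\in H$.*

*(a) Every plan for $A$ has cost $t(A)$. Some packing $\mu_A$, supported on finite ranks and of total weight at most $W$, satisfies $t(A)=\sum_B\mu_A(B)\lambda_{\rho(A,B)}$.*

*(b) If $\rho(A,B)=j+1$ with $1\le j<\infty$, then $2\eta\lambda_j\le t(A)-t(B)\le C\lambda_j$. If $\rho(A,B)=\infty$, then $t(A)\le t(B)$.*

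*(c) $a_j(A)=0$ for $j>n$.*

*(d) $Y_A$ is a polytope whose vertices have the form $\sum_{j\le n}\lambda_jy^{(j)}$, with rational vectors $y^{(j)}$ independent of $c$. If a vertex has a coordinate of order $\lambda_j$, it has one of order $\lambda_h$ for each $h<j$.*

*(e) For generic accuracies, $Y_A$ is a single point.*

The proof is in Appendix A.

**Example 3.5.** Let $\varphi$ be the majority of three variables, with uniform accuracies and an open-minded prior. At $TTT$, two variables must change to falsify $\varphi$. The unique plan is $(\lambda_1/2,\lambda_1/2,\lambda_1/2)$, and $a_1=3w/2$.

At $TTF$, changing either of the first two variables suffices, so $a_1=2w$. Hence $TTT$ has rank 2 at $TTF$, and the unique plan is $(\lambda_1,\lambda_1,\lambda_2)$. This is the physician's situation. The other assignments are symmetric to these two. ▢

We now describe a strategy. Fix a plan for each assignment in $H$. A *trial* of a candidate $A$ with plan $y$ has targets $m_i=\lceil y_i/\theta_i\rceil$. The *count* of $v_i$ is the number of its outcomes in this trial that agree with $A$, minus the number that disagree.

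The trial has stages $r=1,\dots,\max_im_i$. In stage $r$, each variable with $m_i\ge r$ is tested until its count is $r$ or $-1$. The trial *aborts* as soon as a count is $-1$, and *succeeds* if it completes all stages.

The *verification strategy* runs trials of independent, uniformly random candidates from $H$. When a trial of $A$ succeeds, it stops and guesses $\varphi(A)$. It does not use the payoffs, and uses the prior only through $H$. Finding its plans requires $O(n|H|)$ linear programs, each with $O(n+|H|)$ variables and constraints.

**Theorem 3.6.** *For every priced game with sufficiently small $c$:*

*(a) At every $A\in H$, the verification strategy has loss at most $t(A)+C$ and expected shortfall at most $Cc$.*

*(b) Every strategy has loss $\ell(\sigma)\ge\bar t-C$.*

*In particular,*
$$\ell^*=\bar a_1\log\tfrac1c+\bar a_2\log\log\tfrac1c+\dots+\bar a_n\lambda_n+O(1).$$

*Proof sketch.* Because the counts rise together, a trial is exponentially unlikely to abort late, so aborted trials cost $O(1)$. A false candidate survives with probability at most the reciprocal of the harm it causes, up to a constant factor.

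For (b), suppose that a strategy skips $s$ units of the evidence that the plan requires against $B$. It saves $O(s)$ tests when $A$ is true, but pays on the order of $e^s$ when $B$ is true. So the possible gain is bounded. Appendix B gives the details. ∎

Soloviev and Halpern asked for a tractable strategy with a better guarantee than their random-test heuristic. Theorem 3.6 supplies one for priced tests. It also determines, up to a constant factor, the best reliability achievable on an average budget. Write $\log^{(j)}$ for the $j$-fold logarithm, with $\log^{(0)}k=k$.

**Corollary 3.7.** *Suppose that $\varphi$ is not constant on $H$. Let $r(k)$ be the infimum of the expected shortfall over strategies with $\mathbb E[N]\le k$. As $k\to\infty$,*
$$r(k)=\Theta\Big(e^{-k/\bar a_1}\prod_{j=2}^n\big(\log^{(j-2)}k\big)^{\bar a_j/\bar a_1}\Big).$$
*Moreover, a strategy with $\mathbb E[N]\le k$ and expected shortfall $O(r(k))$ is $O(1)$-optimal at the price for which $\bar t=k$.*

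*Proof.* We have $\bar a_1>0$, and $\bar t$ grows with $\lambda_1$ at rate at least $\bar a_1$. Choose $c$ with $\bar t=k$. Then $\lambda_1\sim k/\bar a_1$ and $\lambda_{j+1}=\log^{(j)}k+O(1)$ for $j\ge1$. So $c=e^{-\lambda_1}$ has the displayed order.

Let $K$ be a large constant. At price $Kc$ we have $\bar t\le k-C$, so the verification strategy meets the budget, with shortfall $O(c)$. At price $c/K$ we have $\bar t\ge k+C+1$, so by Theorem 3.6(b), every strategy that meets the budget has expected shortfall at least $c/K$. Thus $r(k)=\Theta(c)$. A strategy as in the last claim has loss at most $k+O(1)$ at price $c$. ∎

For Example 3.5 with the uniform prior, this gives $r(k)=\Theta(k^{2/5}e^{-8k/(15w)})$.

It is useful to compare Theorem 3.6 with work on the sequential design of experiments. The leading term goes back to Chernoff [3], who assumed that every experiment distinguishes every pair of hypotheses. That assumption fails here, because a test sees only one variable. Nitinawarat, Atia and Veeravalli [15] and Naghshvar and Javidi [14] removed it at first order; Degenne and Serré [4] give a recent and very general first-order treatment. Bounded excess loss or second-order asymptotics are known under additional conditions or for special problems [10, 12, 13, 14]. Work on noisy query complexity [5, 8] mainly studies worst-case cost as $n$ grows.

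Several of our ingredients are classical. Confirming a tentative answer and restarting on failure is familiar from feedback coding [19]. Logarithmic exploration, allocated by a linear program and shown necessary by a change of measure, comes from the bandit literature [2, 7, 11]. The rank-2 constraints are an analogue of that program. What we add is the recursion on the cost of exploring, and the proof that it ends with a bounded remainder.

## 4 Rational inattention

Plans do more than describe one good strategy. They constrain every good strategy, variable by variable.

**Theorem 4.1.** *Let $c$ be sufficiently small, let $\sigma$ be $\Delta$-optimal, and let $A\in H$. There is a plan $y\in Y_A$ such that*
$$|\mathbb E_AN_i-w_iy_i|\le C(1+\Delta)\qquad\text{for every }i.$$
*If $y$ is the only plan for $A$, then also $\mathbb E_A|N_i-w_iy_i|\le C(1+\Delta+\sqrt{y_i})$.*

The proof is in Appendix B. Combining the theorem with Lemma 3.4(d,e) gives the hierarchy.

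**Corollary 4.2.** *Let $A\in H$ have a unique plan, as every assignment does for generic accuracies. For each variable $v_i$, one of the following holds for all $O(1)$-optimal strategies as $c\to0$:*

- *$\mathbb E_AN_i=O(1)$; or*
- *$N_i/\lambda_j$ converges in mean under $A$ to a positive constant, for some $j\le n$. In this case we say that $v_i$ is at level $j$.*

*The level and the constant depend on the prior only through $H$, and do not depend on the payoffs. If level $j$ is occupied at $A$, so are levels $1,\dots,j-1$.*

So with generic accuracies, a variable that receives a vanishing share of $k$ expected tests receives at most $O(\log k)$. It cannot receive $\sqrt k$, or $\sqrt{\log k}$. By Corollary 3.7, the same is true on an average budget, for any strategy whose shortfall is within a constant factor of the best possible.

Uniform accuracies can produce ties. For $v_1\vee v_2$ at $TT$, with an open-minded prior, the plans form the segment from $(\lambda_1,0)$ to $(0,\lambda_1)$. Theorem 4.1 still applies, but we do not determine which point an exactly optimal strategy selects.

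We next show that every level is needed. Partition the indices into nonempty sets $I_1,\dots,I_m$. Define
$$\xi_j=\bigwedge_{i\in I_j}v_i,\qquad\psi_{m+1}=T,\qquad\psi_j=\xi_j\vee\neg\psi_{j+1}.$$
Let $W_j=\sum_{i\in I_j}w_i$, with $W_{m+1}=0$.

**Theorem 4.3.** *Let $\varphi=\psi_1$, let the prior be open-minded, and suppose that*
$$W_j>\max_{i\in I_{j+1}}w_i+W_{j+2}\qquad\text{for }1\le j<m.$$
*For sufficiently small $c$, the all-true assignment has a unique plan, given by $y_i=\lambda_j$ for $i\in I_j$.*

The proof is in Appendix C.

**Example 4.4.**

1. Take $I_j=\{j\}$ and accuracies with $w_j=2^{n-j}$. This is the auditor's formula $v_1\vee\neg(v_2\vee\neg(v_3\vee\cdots))$. When all variables are true, every optimal strategy tests $v_j$ an expected $w_j\lambda_j+O(1)$ times. All $n$ levels are occupied.
2. Take uniform accuracies and $|I_j|=m-j+1$. We obtain a read-once formula in $m(m+1)/2$ variables with $m$ occupied levels. So the hierarchy does not depend on some tests being better than others. ▢

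## 5 The XOR conjecture

Soloviev and Halpern call inattention *weaker* when it occurs on a set of histories of positive probability, rather than on all histories ending in a guess. They conjecture that XORs and their negations are the only formulae that escape it. They infer that one should often see agents ignoring relevant variables.

In line with that inference, we require that the probability of guessing while ignoring a variable not tend to zero as the number of tests grows. We do not settle the reading that allows vanishing probabilities.

Encode $FF,FT,TT,TF$ as $0,1,2,3$. Let $\chi(v_1,\dots,v_6)$ be true when the codes of $v_1v_2$, $v_3v_4$ and $v_5v_6$ sum to $0$ or $1$ modulo $4$. Call a variable *sensitive* at an assignment if changing it changes $\chi$.

**Lemma 5.1.** *At every assignment, exactly three variables are sensitive, and changing any two of the other three changes $\chi$. In particular, $\chi$ is not an XOR or a negated XOR.*

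*Proof.* Within each pair, changing one variable adds 1 to the sum modulo 4, and changing the other subtracts 1. From any residue, exactly one of these steps changes $\chi$. Two steps in the other direction move the sum by 2, which always changes $\chi$. In an XOR or its negation, changing insensitive variables has no effect. ∎

**Theorem 5.2.** *Consider $\chi$ with an open-minded prior and uniform accuracy in $(0,1/2)$.*

*(a) In the priced game, every optimal strategy tests all six variables $\Theta(\lambda_1)$ times, with probability tending to 1 as $c\to0$.*

*(b) Consider the original game of [17], with exactly $k$ free tests. There is an $\varepsilon>0$ such that, for any payoffs $g_k>0>b_k$, there are optimal strategies $\sigma_k$ with*
$$\Pr(\sigma_k\text{ guesses, and tests some variable fewer than }\varepsilon k\text{ times})\to0 .$$

*Proof.* By Lemma 5.1, the rank-1 constraints require $y_i\ge\lambda_1$ on sensitive variables and $y_i+y_j\ge\lambda_1$ on pairs of insensitive ones. These imply the remaining rank-1 constraints. Their unique cheapest solution puts $\lambda_1$ on each sensitive variable and $\lambda_1/2$ on each other variable.

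Thus $a_1=9w/2$ at every assignment, no other finite rank occurs, and this solution is the unique plan. Part (a) follows from Theorem 4.1. Part (b) is proved in Appendix D. ∎

The definition in [17] asks that all optimal strategies be inattentive, so (b) refutes the conjecture as we have read it. The proof of (b) sometimes spends leftover tests arbitrarily. Part (a) shows that the counterexample persists when tests cannot be wasted for free.

## 6 Conclusion

With cheap tests and generic accuracies, a rational agent's attention is arranged in layers. The first confirms the answer. Each later layer checks that there is no cheaper way to do the work of the one before it. Together they account for the optimal loss up to a constant.

Several questions remain. With uniform accuracies, we know only that the greatest possible depth lies between about $\sqrt{2n}$ and $n$. We have not determined how exactly optimal strategies break ties between plans. It would also be interesting to find the corresponding theory for a hard budget, where an agent can postpone looking for a shortcut until he sees that he is running out of tests.

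## A Proof of Lemma 3.4

There are finitely many pairs $(A,B)$. So only finitely many ranks occur, and the sums in Definition 3.2 are finite. Since $\lambda_{j+1}/\lambda_j\to0$, a fixed nonzero linear combination of the $\lambda_j$ eventually has the sign and order of its first nonzero term. We apply this to finitely many combinations. It gives (b) directly.

The dual of the program in Definition 3.3 maximises $\sum_B\mu(B)\lambda_{\rho(A,B)}$ over packings supported on finite ranks. These form a polytope independent of $c$. For small $c$, a best vertex maximises first the weight on rank 1, then the weight on rank 2, and so on. Call it $\mu_A$. Its value is $t(A)$. Its total weight is at most $W$, since every $B\ne A$ uses some capacity. Duality gives (a).

Suppose that some $B$ has finite rank $j>1$ at $A$. Then $a_{j-1}(A)>a_{j-1}(B)\ge0$, so some assignment has rank $j-1$ at $A$. Repeating this, $a_h(A)>0$ for all $h<j$.

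Let $y$ be a plan. If $a_h(A)>0$, complementary slackness with $\mu_A$ shows that some constraint of rank $h$ is tight at $y$. Any tight constraint of rank $h$ puts a coordinate of $y$ in $[\lambda_h/n,\lambda_h]$. For small $c$ these intervals are disjoint. We conclude:

$(*)$ If a constraint of rank $j$ is tight at $y$, then $y$ has a coordinate in each of the first $j$ intervals, and hence $j\le n$.

This proves (c).

The set $Y_A$ is bounded, since all $w_i>0$. Each vertex solves $n$ independent tight constraints with $0/1$ coefficients. By $(*)$, it is one of finitely many expressions $\sum_{j\le n}\lambda_jy^{(j)}$ with rational $y^{(j)}$. Whether such an expression is feasible and has cost $t(A)$ is independent of $c$ for small $c$. If a coordinate has order $\lambda_j$, one of the defining constraints has rank $j$, and $(*)$ completes the proof of (d).

Finally, suppose that $y\ne y'$ are plans. By optimality of their midpoint, $(w_1,\dots,w_n)$ is a combination of the normals of the constraints tight there. These constraints are tight at both $y$ and $y'$. Their normals are therefore $0/1$ vectors orthogonal to $y-y'$, and span fewer than $n$ dimensions. This proves (e). ∎

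## B Proofs of Theorems 3.6 and 4.1

### B.1 The verification strategy

Consider a $\pm1$ walk from 0 that steps up with probability $1/2+\alpha_i$. It ever reaches $-r$ with probability $e^{-\theta_ir}$, and it reaches $m\ge0$ in expected time $m/(2\alpha_i)$. The symmetric facts hold for downward drift.

Let $B\in H$ be the true assignment, and consider a trial of $A$ with plan $y$. Generate its counts in advance as independent infinite walks. Walk $i$ drifts down if $i\in A\triangle B$, and up otherwise. The trial succeeds exactly when each walk $i$ reaches $m_i$ before $-1$. Let $s_A$ be the probability of success.

*Probability of success.* The facts above give
$$s_A\le e^{-y(A\triangle B)}\le e^{-\lambda_{\rho(A,B)}}\quad(A\ne B),\qquad s_B\ge s:=\prod_i(1-e^{-\theta_i})>0.\tag{1}$$

*Length of a successful trial.* Every path from 0 to $m_i$ is exactly $e^{\theta_im_i}$ times as likely under upward drift as under downward drift. So the law of walk $i$ up to its hitting time of $m_i$, conditional on success, is the same for both drifts.

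Under upward drift, this hitting time has mean $m_i/(2\alpha_i)$. Conditional on visiting $-1$ first, its mean is at least $(m_i+1)/(2\alpha_i)$. Hence, conditional on not doing so, its mean is at most $m_i/(2\alpha_i)$. By independence,
$$\mathbb E_B[\text{length}\mid\text{success}]\le\sum_i\frac{y_i/\theta_i+1}{2\alpha_i}\le t(A)+C.\tag{2}$$

*Length of an aborted trial.* An abort in stage $r$ requires some walk to visit $r-1$ and later $-1$. Whichever way it drifts, walk $i$ does so with probability at most $e^{-\theta_i(r-1)}$.

The length of such a trial is at most $\sum_i\tau_{i,r}$, where $\tau_{i,r}$ is the time at which walk $i$ first hits $-1$ or $r$. Hoeffding's inequality gives $\Pr(\tau_{i,r}>q)\le e^{-\alpha_i^2q/2}$ for integers $q\ge r/\alpha_i$. So $\mathbb E\tau_{i,r}^2\le Cr^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E_B[\text{length}\cdot\mathbf 1_{\text{abort}}]\le\sum_{r\ge1}Cr\,e^{-(r-1)\min_i\theta_i/2}\le C.\tag{3}$$

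*Proof of Theorem 3.6(a).* Trials are independent and identically distributed, and each succeeds with probability at least $s/|H|$. By (3) and Wald's identity, the aborted trials use at most $C$ tests in expectation. The successful candidate is $A$ with probability $s_A/\sum_{A'}s_{A'}\le s_A/s$. Using (2),
$$\ell_B-t(B)\le C+\frac1s\sum_{A\ne B}s_A\Big((t(A)-t(B))^++\frac{g-b}{c}\,\mathbf 1_{\varphi(A)\ne\varphi(B)}\Big).$$

Each summand is bounded, by (1) and Lemma 3.4(b):

- If $\rho(A,B)=1$, then $s_A\le c$, and the bracket is at most $C/c$.
- If $\rho(A,B)=j+1$ is finite and greater than 1, then $s_A\le1/\lambda_j$, and the bracket is at most $C\lambda_j$.
- If $\rho(A,B)=\infty$, the bracket is 0.

The strategy always guesses, and is wrong with probability at most $|H|c/s$. ∎

### B.2 The lower bound

Fix a strategy of finite loss, so that $\mathbb E_AN<\infty$ for every $A\in H$. At the end of the game, define
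$$R_i^A=\theta_i\cdot\big(\text{number of outcomes for }v_i\text{ agreeing with }A\ -\ \text{number disagreeing}\big).$$
Put $Z_i=|R_i^A|$ and $M=\sum_iw_iZ_i$. Neither depends on $A$, so $M$ lets us compare what one history costs under different assignments.

For $A,B\in H$, the likelihood ratio of a history under $B$ and under $A$ is $e^{-R^A(A\triangle B)}$. Hence, for every nonnegative function $X$ of the history,
$$\mathbb E_BX=\mathbb E_A\big[Xe^{-R^A(A\triangle B)}\big].\tag{4}$$

Under $A$, the running value of $e^{-R_i^A}$ is a nonnegative martingale, so $\mathbb E_Ae^{-R_i^A}\le1$. Since the negative part of a real number $z$ satisfies $z^-\le e^{-z}$, we get $\mathbb E_A(R_i^A)^-\le1$. Together with Wald's identity, this gives
$$\mathbb E_AR_i^A=\mathbb E_AN_i/w_i,\qquad0\le\mathbb E_A[Z_i-R_i^A]\le2.\tag{5}$$

We measure overspending and errors by $x$, and underspending by $u$:
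$$X_A=(M-t(A))^++\frac1c\,\mathbf 1_{\text{the agent does not guess }\varphi(A)},$$
$$x=\max_{A\in H}\mathbb E_AX_A,\qquad u=\max_{A\in H}\mathbb E_A(t(A)-M)^+.$$
Both are finite. The shortfall is at least $g$ whenever the agent does not guess correctly. So (5) gives
$$\ell_A-t(A)\ge\min(1,g)\,\mathbb E_AX_A-u-2W.$$
Let $\kappa=\min(1,g)\min_{A\in H}D(A)$. Averaging over the prior,
$$\ell-\bar t\ge\kappa x-u-2W.\tag{6}$$

For $B$ of finite rank at $A$, the *missing evidence* against $B$ is
$$V_{A,B}=\big(\lambda_{\rho(A,B)}-R^A(A\triangle B)\big)^+.$$

**Lemma B.1.** *There is a quantity $\delta=\delta(c)$, independent of the strategy and tending to 0 with $c$, such that*
$$\mathbb E_AV_{A,B}\le\log(1+x/\eta)+1+\delta(x+u).$$

*Proof.* Abbreviate $\lambda=\lambda_{\rho(A,B)}$ and $R=R^A(A\triangle B)$. We find an event $\mathcal G$ on which $X_B\ge\eta e^\lambda$, and whose complement satisfies $\lambda\Pr_A(\mathcal G^c)\le\delta(x+u)$.

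If $B$ has rank 1, let $\mathcal G$ be the event that the agent guesses $\varphi(A)$. On $\mathcal G$ we have $X_B\ge1/c=e^\lambda$. Also $\lambda\Pr_A(\mathcal G^c)\le c\lambda_1x$.

If $B$ has rank $j+1\ge2$, let $\mathcal G$ be the event that $M\ge t(A)-\eta\lambda_j$. By Lemma 3.4(b), on $\mathcal G$ we have $X_B\ge\eta\lambda_j=\eta e^\lambda$. Markov's inequality gives $\lambda\Pr_A(\mathcal G^c)\le u\lambda_{j+1}/(\eta\lambda_j)$.

Both $c\lambda_1$ and $\lambda_{j+1}/\lambda_j$ tend to 0, so a suitable $\delta$ exists.

On $\mathcal G$,
$$V_{A,B}\le\log(1+e^{\lambda-R})\le\log(1+X_Be^{-R}/\eta).$$
By Jensen's inequality and (4), the last expression has mean at most $\log(1+x/\eta)$ under $A$. Off $\mathcal G$, we have $V_{A,B}\le\lambda+R^-$, and $\mathbb E_AR^-\le\mathbb E_Ae^{-R}=1$. Adding the two contributions proves the lemma. ∎

*Proof of Theorem 3.6(b).* Since $\mu_A$ is a packing and $Z\ge0$, we have $\sum_B\mu_A(B)Z(A\triangle B)\le M$. Using Lemma 3.4(a) and $Z\ge R^A$,
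$$t(A)-M\le\sum_B\mu_A(B)\big(\lambda_{\rho(A,B)}-Z(A\triangle B)\big)\le\sum_B\mu_A(B)V_{A,B}.$$
The right side is nonnegative, so Lemma B.1 gives
$$u\le W\big(\log(1+x/\eta)+1+\delta(x+u)\big).$$

Take $c$ small enough that $\delta W\le\min(1/2,\kappa/8)$. Since $2W\log(1+x/\eta)\le\kappa x/4+C$, we obtain
$$u\le\kappa x/2+C.\tag{7}$$
Substituting in (6),
$$\ell-\bar t\ge\kappa x/2-C.\tag{8}$$
As $x\ge0$, the theorem follows. ∎

### B.3 The attention of a near-optimal strategy

We use Hoffman's error bound [9]. For each matrix $P$ there is a constant $K$ with the following property: whenever $\{y:Py\le h\}$ is nonempty, the $\ell_1$ distance from any $z$ to this set is at most $K\|(Pz-h)^+\|_1$.

*Proof of Theorem 4.1.* By Theorem 3.6(a), a $\Delta$-optimal strategy has $\ell\le\bar t+C+\Delta$. Then (8), (7) and Lemma B.1 bound $x$, $u$ and every $\mathbb E_AV_{A,B}$ by $C(1+\Delta)$.

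The set $Y_A$ is defined by the constraints of Definition 3.3 together with $\sum_iw_iy_i\le t(A)$. The matrix of this system does not depend on $c$. Hoffman's bound therefore gives
$$\mathbb E_A\operatorname{dist}(Z,Y_A)\le C\,\mathbb E_A\Big[(M-t(A))^++\sum_BV_{A,B}\Big]\le C(1+\Delta).$$
Distance to a convex set is a convex function, so $\mathbb E_AZ$ is within $C(1+\Delta)$ of a plan $y$. The first claim follows from (5).

If $Y_A=\{y\}$, the same display and (5) give $\mathbb E_A|R_i^A-y_i|\le C(1+\Delta)$. The running value of $R_i^A-N_i/w_i$ is a martingale under $A$. It moves only when $v_i$ is tested, with variance at most $\theta_i^2$. Hence
$$\mathbb E_A|R_i^A-N_i/w_i|\le\theta_i\sqrt{\mathbb E_AN_i}\le C(1+\Delta+\sqrt{y_i}).$$
The triangle inequality gives the second claim. ∎

## C Proof of Theorem 4.3

A *certificate* for a formula at $A$ is a set of indices whose values under $A$ determine the formula. Its weight is the sum of their capacities. Downward induction on $j$ gives two facts:

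- If $\psi_j$ is true, it has a certificate of weight at most $W_j$.
- If $j<m$ and $\psi_{j+1}$ is false, it has a certificate of weight less than $W_j$.

For the second, take one false variable of $I_{j+1}$ together with a certificate for the true formula $\psi_{j+2}$. For the first, take either $I_j$ or a certificate for the false formula $\psi_{j+1}$.

Let $H_j$ be the set of assignments that make $\xi_1,\dots,\xi_j$ true, with $H_0=H$. We prove the following for $A\in H_j$, by induction on $j=1,\dots,m$.

1. If $\psi_{j+1}(A)=F$, then $a_j(A)<W_j$.
2. If $\psi_{j+1}(A)=T$, then $a_j(A)=W_j$, and changing any one variable of $I_j$ gives an assignment of rank $j$ at $A$. Moreover, every packing with weight $a_h(A)$ on rank $h$ for all $h\le j$ exhausts the capacities of $I_1\cup\dots\cup I_j$ using ranks at most $j$.

Let $A\in H_j$. For each $h<j$ we have $\psi_{h+1}(A)=T$, so claim 2 applies to $h$. Hence, in any packing eligible in the definition of $a_j(A)$, the assignments of rank $j$ with positive weight lie in $H_{j-1}$.

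An assignment $B\in H_{j-1}$ has rank $j$ at $A$ exactly when $\psi_j(B)=F$. For $j=1$ this is the definition. For $j>1$, we have $\varphi(B)=T$, and induction gives $a_h(B)=W_h$ for $h<j-1$. It also gives $a_{j-1}(B)<W_{j-1}$ exactly when $\psi_j(B)=F$.

Every such $B$ differs from $A$ somewhere in each certificate for $\psi_j$ at $A$. So $a_j(A)$ is at most the weight of any such certificate. If $\psi_{j+1}(A)=F$, the second fact above gives claim 1.

If $\psi_{j+1}(A)=T$, the certificate $I_j$ gives $a_j(A)\le W_j$. Changing one variable of $I_j$ falsifies $\psi_j$, and so gives an assignment of rank $j$. Put weight $w_i$ on the assignment obtained by changing $v_i$ alone, for each $i\in I_1\cup\dots\cup I_j$. This packing is eligible and attains $W_j$. Any eligible packing that attains $W_j$ exhausts the capacities of $I_j$, because each of its rank-$j$ assignments differs from $A$ in $I_j$. This proves claim 2.

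At the all-true assignment, ranks $1,\dots,m$ exhaust every capacity. Thus $t(A)=\sum_{j\le m}W_j\lambda_j$. The single-variable changes force $y_i\ge\lambda_j$ for $i\in I_j$. Since a plan has cost $t(A)$, all of these are equalities. ∎

## D Proof of Theorem 5.2(b)

Write $g=g_k$ and $b=b_k$, and let $\Lambda=\log(|b|/g)$. Let $Q$ be the absolute value of the posterior log-odds of $\chi$. An optimal strategy guesses only if $Q\ge\Lambda$, and always guesses if $Q>\Lambda$. We use $R^A$ and $Z$ as in Appendix B. All estimates below are uniform in the payoffs.

**Case 1: $\Lambda\ge0.21k/w$.** Take an assignment of maximum likelihood and any two indices $i\ne j$. By Lemma 5.1, changing one or both of $v_i,v_j$ changes $\chi$. Doing so reduces the likelihood by a factor of at most $e^{Z_i+Z_j}$. Since the prior is open-minded, $Q\le Z_i+Z_j+C$. Summing over the five indices $i\ne j$,
$$5Q\le\sum_iZ_i+4Z_j+C.$$

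Under the true assignment $A$, the sum $\sum_iR_i^A$ consists of $k$ independent steps of mean $1/w$. By (5), $\sum_iZ_i\le k/w+o(k)$ with probability tending to 1.

On this event, if some $v_j$ is tested fewer than $\varepsilon k$ times, then $Q\le0.2k/w+\theta\varepsilon k+o(k)$. For $\varepsilon<0.01/(w\theta)$ and large $k$, this is less than $\Lambda$. So an optimal strategy makes no guess.

**Case 2: $\Lambda<0.21k/w$.** We first exhibit a strategy with exponentially small shortfall. Test each variable $\lfloor\beta k\rfloor$ times and estimate the assignment by majority. Give $2/9$ of the remaining tests to each variable that is sensitive at the estimate, and $1/9$ to each other variable, up to rounding.

Every assignment with the opposite value of $\chi$ differs from the estimate in a sensitive variable or in two insensitive ones. Since $2/9>0.22$, Hoeffding's inequality shows that, for small fixed $\beta>0$, we have $Q\ge0.22k/w$ except with exponentially small probability.

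Guess the likelier value when this holds, and decline otherwise. On histories with a guess, the conditional expected shortfall is at most $(g+|b|)e^{-0.22k/w}\le2ge^{-0.01k/w}$. The overall expected shortfall is therefore at most $Cge^{-\gamma k}$, for some constant $0<\gamma<\theta$.

An optimal strategy does at least as well. Given its final history, its expected shortfall is
$$\min\Big(g,\frac{g+|b|}{1+e^Q}\Big)\ge g\min\big(1,\tfrac12e^{\Lambda^+-Q}\big).$$
By Markov's inequality, it ends with $Q>\Lambda^++\gamma k/2$ with probability tending to 1.

One test changes the posterior log-odds by at most $\theta$. Let $q=\lfloor\gamma k/(4\theta)\rfloor$. With probability tending to 1, we thus have $Q>\Lambda^++\theta q$ when $q$ tests remain. From such a history, every continuation ends with the same guess being best, so the choice of the remaining tests does not affect the expected payoff.

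At all such histories, replace the continuation by one that cycles through the six variables and then makes that guess. The resulting strategy is optimal. With probability tending to 1, it tests every variable at least $\lfloor q/6\rfloor$ times.

Any positive $\varepsilon<\min\{0.01/(w\theta),\,\gamma/(24\theta)\}$ works in both cases. ∎

## References

[1] S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.* 74, 2008.

[2] R. Agrawal, D. Teneketzis, and V. Anantharam. Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space. *IEEE Trans. Automat. Control* 34, 1989.

[3] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.* 30, 1959.

[4] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

[5] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.

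[6] J. Gilmer, M. Saks, and S. Srinivasan. Composition limits and separating examples for some Boolean function complexity measures. *Combinatorica* 36, 2016.

[7] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35, 1997.

[8] Y. Gu, X. Li, and Y. Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448, 2026.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[10] R. Keener. Second order efficiency in the sequential design of experiments. *Ann. Statist.* 12, 1984.

[11] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.

[12] S. P. Lalley and G. Lorden. A control problem arising in the sequential design of experiments. *Ann. Probab.* 14, 1986.

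[13] J. Liu and Y. Song. Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685, 2026.

[14] M. Naghshvar and T. Javidi. Active sequential hypothesis testing. *Ann. Statist.* 41, 2013.

[15] S. Nitinawarat, G. Atia, and V. V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Trans. Automat. Control* 58, 2013.

[16] C. A. Sims. Implications of rational inattention. *J. Monetary Econ.* 50, 2003.

[17] M. Soloviev and J. Y. Halpern. Information acquisition under resource limitations in a noisy environment. arXiv, 2020.

[18] A. Tal. Properties and applications of Boolean function composition. *Proc. ITCS*, 2013.

[19] H. Yamamoto and K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inform. Theory* 25, 1979.
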